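\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bW}{\mathbf W}
\newcommand{\CH}{\mathscr C^{H-}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{Sharp bounds for exact dimension reduction of rough differential equations along a fixed driver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redmann and Riedel lower the dimension of a rough differential equation (RDE) without error by finding a subspace that contains its solution. We study how much is gained if this subspace is replaced by the image of a $C^k$ map, which may even depend on the driving path. For smooth coefficients and any geometric H\"older rough driver, we construct an exact reduction whose order $r_k$ depends only on $k$ and on the dimension and regularity of the driver. The number $r_k$ is the dimension of an explicit subspace of a free Lie algebra, and $\log_2\log_2 r_k=k+O(1)$. Among reductions whose state is a linear image of the solution of a smooth RDE, no smaller order is possible for generic large systems with linear noise, provided that the driver has enough small loops. We verify this condition for Baire generic rough paths and for almost every path of a planar fractional Brownian motion with Hurst index $H>1/4$. For generic large linear systems and truly rough drivers with at least two components, a weaker lower bound, still doubly exponential in $k$, holds for all reduced models with $C^k$ coefficients, even if only a scalar output has to be reproduced. The construction is an existence result rather than an algorithm.
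\end{abstract}

\section*{Introduction}

Spatial discretizations of rough partial differential equations lead to systems
\begin{align}\label{RR}
 dx(t)=[Ax(t)+f(x(t))]\,dt+\sum_{i=1}^d N_ix(t)\,d\bW^i(t),\quad x(0)=x_0\in\R^n,\qquad y(t)=Cx(t),
\end{align}
in which $n$ is large and $d$ is small. Redmann and Riedel \cite{RR} showed how to reduce them exactly. If $f(x)=xg(x)$ with a scalar function $g\le0$, then $x$ stays in the image of the Gramian $P_T=\int_0^T\mathbb E[x_B(t)x_B(t)^\top]\,dt$, where $x_B$ solves the associated linear It\^o equation. If $f=0$, a second Gramian removes the states that do not influence $y$. Related Gramian methods have been developed for fractional noise \cite{JR} and for signature models \cite{BR,RW}. For generic matrices, however, both Gramians are invertible, and nothing can be removed exactly. The introduction of \cite{RR} mentions manifolds as an alternative to subspaces, and nonlinear reconstruction maps are common in approximate model reduction \cite{LC}. Moreover, the driver in \cite{RR} is one fixed path, so a reduction could be tailored to it. We ask how small an exact reduction can become when both freedoms are used. \smallskip

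Earlier work treats neighbouring questions. If a smooth model has to work for all drivers, its minimal order is described by nonlinear realization theory \cite{Fli,Sus}. Manifolds that are invariant under an RDE for all initial states on them are characterized in \cite{Tap}. Along a single sufficiently irregular path, the Doob--Meyer theorem for rough paths \cite{FS,HP} forces all Lie brackets of the coefficients to be tangent to any $C^\infty$ manifold containing the solution. None of this gives an order independent of $n$. On the other hand, surfaces of regularity below $C^{1,1}$ can be tangent to a non-involutive distribution on large sets \cite{Alb,AMM}. To our knowledge, the least dimension of a $C^k$ manifold containing a rough trajectory has not been determined before. \smallskip

We find this dimension for a large class of drivers. Suppose that $\bW$ is $\alpha$-H\"older for all $\alpha<H$. In the free Lie algebra on $e_0,\dots,e_d$, give the time letter $e_0$ weight $1$ and the other letters weight $H$. Set $\mathfrak f_0=\{0\}$ and
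\begin{align}\label{flag}
 \mathfrak f_k=\spn\{\text{brackets of weight}\le k\}+[\mathfrak f_{k-1},\mathfrak f_{k-1}],\qquad r_k=\dim\mathfrak f_k .
\end{align}
Our first main result, Theorem \ref{thm_upper}, states that the solution of any RDE with smooth coefficients can be written as $x(t)=\Phi(z(t))$ with $\Phi\in C^k(\R^{r_k};\R^n)$, whatever the value of $n$. If $k>1/H$, then $z$ solves a well-posed RDE in $\R^{r_k}$. The second main result, Theorem \ref{thm_lower}, is the matching lower bound. For generic large systems \eqref{RR} and drivers that we call loop-rich, $r_k$ cannot be lowered by one, as long as $z$ is a linear image of the solution of some smooth RDE. Section \ref{sec_drivers} shows that Baire generic rough paths are loop-rich, and so is planar fractional Brownian motion with $H>1/4$. For the driver used in the experiments of \cite{RR}, where $d=2$ and $H=0.4$, we obtain $r_1=4$, $r_2=21$ and $r_3\ge111$. In general, $r_k$ is doubly exponential in $k$. Theorem \ref{thm_output} shows that, for truly rough drivers with $d\geq2$, growth of this type persists if arbitrary $C^k$ models are allowed and only a scalar output is required. \smallskip

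The two terms in \eqref{flag} have different origins. When the driver nearly closes a loop in time $\delta$, the solution returns to within distance $O(\delta)$. A $C^k$ function then detects displacements of size $\delta^k$, and hence all brackets of weight at most $k$. The second term appears because a derivative of a $C^k$ function along any smooth vector field is of class $C^{k-1}$, however long the bracket defining that field may be. The upper bound shows that there is no further obstruction. Its map $\Phi$ is built from the whole trajectory, so it limits what lower bounds can say but does not provide a numerical method.

\subsection*{Notation and basic definitions}

We fix $d\ge1$, $T>0$ and $H\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\lesssim$ for an inequality up to a constant. Geometric $\alpha$-H\"older rough paths are limits of lifts of smooth paths in the inhomogeneous metric $\varrho_\alpha$, see \cite{FV}. Let $\CH$ be the set of rough paths over $\R^d$ on $[0,T]$ that are geometric $\alpha$-H\"older for every $\alpha<H$. We only use $\alpha$ so close to $H$ that $\lfloor1/\alpha\rfloor=\lfloor1/H\rfloor$. The metrics $\varrho_\alpha$ make $\CH$ a completely metrizable space in which Lipschitz paths are dense. It contains all geometric $H$-H\"older rough paths.

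We put $W^0(t)=t$ and identify a word $w=i_1\cdots i_l$ in $\{0,\dots,d\}$ with the tensor $e_{i_1}\cdots e_{i_l}$. Its \emph{weight} $\wt(w)$ is the number of zeros plus $H$ times the number of other letters. The coefficient of $w$ in a tensor $g$ is denoted by $g^w$. Let $\mathfrak g$ be the Lie algebra generated by $e_0,\dots,e_d$. A \emph{bracket} is a letter or an iterated Lie bracket of letters; it has a length and a weight. We fix a basis $\mathcal B$ of $\mathfrak g$ consisting of brackets and set $\mathcal B_k=\{b\in\mathcal B:\wt(b)\le k\}$. The signature $S_{s,t}$ of $(W^0,\bW)$, that is, the series of its iterated integrals over $[s,t]$, can be written as
\begin{align*}
 S_{s,t}=\exp\Big(\sum_{b\in\mathcal B}\ell_b(s,t)\,b\Big).
\end{align*}
With $\delta=t-s$, the paths $u\mapsto(u,\delta^{-\alpha}W(s+\delta u))$ have uniformly bounded rough path norms on $[0,1]$. Hence, for every $\varepsilon>0$,
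\begin{align}\label{size}
 |S^w_{s,t}|\lesssim|t-s|^{\wt(w)-\varepsilon},\qquad|\ell_b(s,t)|\lesssim|t-s|^{\wt(b)-\varepsilon}.
\end{align}

Vector fields $U_0,\dots,U_d$ are identified with differential operators. We set $U_w=U_{i_1}\cdots U_{i_l}$ and extend this linearly. For $a,b\in\mathfrak g$, the operator $U_b$ is a vector field and $U_{[a,b]}=[U_a,U_b]$. By a \emph{smooth RDE} we mean an equation
\begin{align}\label{aux}
 d\xi(t)=\sum_{i=0}^dU_i(\xi(t))\,d\bW^i(t)
\end{align}
with $C^\infty$ vector fields on some $\R^m$ whose solution exists on $[0,T]$. The weights form a discrete set. Therefore, \eqref{size} and Theorem \ref{A_euler}, applied to $(\xi,G(\xi))$ after a cut-off, show that for every $k\ge1$ there is an $\varepsilon>0$ with
\begin{align}\label{taylor}
 G(\xi(t))=\sum_{\wt(w)\le k}U_wG(\xi(s))\,S^w_{s,t}+O(|t-s|^{k+\varepsilon})
\end{align}
for all smooth $G$, uniformly in $s<t$.

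\section{Setting}

Let $\bW\in\CH$ and let $x$ solve the smooth RDE
\begin{align}\label{system}
 dx(t)=\sum_{i=0}^dF_i(x(t))\,d\bW^i(t),\qquad x(0)=x_0\in\R^n.
\end{align}
This covers \eqref{RR} whenever $f$ is smooth and the solution exists on $[0,T]$, which we always assume. The covariance matrix appearing in \cite{RR} is absorbed into the $N_i$.

\begin{definition}\label{def_red}
Let $k\ge1$. An \emph{exact $C^k$-reduction of order $r$} consists of a solution $\xi$ of a smooth RDE \eqref{aux} of any dimension $m$, a linear map $\pi\colon\R^m\to\R^r$ and a map $\Phi\in C^k(\R^r;\R^n)$ such that
\begin{align*}
 x(t)=\Phi(z(t)),\qquad z(t):=\pi\xi(t),\qquad t\in[0,T].
\end{align*}
All these objects may depend on $\bW$.
\end{definition}

The state reduction in \cite{RR} is the case $z=V^\top x$, $\Phi(z)=Vz$, where the columns of $V$ form an orthonormal basis of $\operatorname{im}P_T$. By the chain rule, any smooth function of $x$ is also an admissible $z$. The definition does not require a closed equation for $z$. This only strengthens the lower bound, and the reduction we construct has such an equation once $k>1/H$.

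By induction, the spaces $\mathfrak f_k$ in \eqref{flag} increase with $k$, and $\mathfrak f_k$ is spanned by brackets of weight at most $2^{k-1}$. These have length at most $L_k:=\lfloor2^{k-1}/H\rfloor$. To bound $r_k$ from below, fix two different letters. By Witt's formula, their brackets of length five span a space of dimension six. Let $\mathcal E_5$ be a basis of it consisting of right-nested brackets. Let $\mathcal E_{j+1}$ contain one bracket $[a,b]$ for each unordered pair of different elements $a,b\in\mathcal E_j$.

\begin{lemma}\label{lem_growth}
For $j\ge5$, the set $\mathcal E_j\subset\mathfrak f_j$ is linearly independent and has at least $3\cdot2^{2^{j-5}}$ elements. In particular,
\begin{align*}
 3\cdot2^{2^{k-5}}\le r_k\le(d+1)^{L_k+1},\qquad k\ge5,
\end{align*}
so that $\log_2\log_2r_k=k+O(1)$ for fixed $d$ and $H$.
\end{lemma}
\begin{proof}
All letters lie in $\mathfrak f_1$, so \eqref{flag} gives $\mathcal E_j\subset\mathfrak f_j$. The elements of $\mathcal E_j$ have a common length. If they are independent, then so are the tensors $ab$ with $a,b\in\mathcal E_j$, and hence so are the elements $ab-ba$ of $\mathcal E_{j+1}$. The count follows from $\#\mathcal E_5=6$ and $\binom q2\ge q^2/3$ for $q\ge3$. The upper bound is obtained by counting words of length at most $L_k$.
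\end{proof}

\section{Constructing exact reductions based on Whitney's theorem}\label{sec_upper}

Fix $k\ge1$, let $\xi$ solve \eqref{aux} and set $\Delta_j(p)=\{U_b(p):b\in\mathfrak f_j\}$. In the next three lemmas, we assume that there are an open set $\Omega\supset\xi([0,T])$, integers $n_1\le\dots\le n_k=r$, elements $b_1,\dots,b_r\in\mathfrak g$ and a linear map $\pi\colon\R^m\to\R^r$ with the following properties.
\begin{itemize}
\item[(a)] For $j\le k$, we have $b_1,\dots,b_{n_j}\in\mathfrak f_j$, and the fields $Y_a:=U_{b_a}$, $a\le n_j$, form a basis of $\Delta_j(p)$ at every $p\in\Omega$.
\item[(b)] The map $\pi$ is injective on $\Delta_k(p)$ for every $p\in\Omega$.
\item[(c)] One component of $z(t):=\pi\xi(t)$ equals $t$.
\end{itemize}
Let $\mathcal D_j$, $j\le k$, be the space of smooth vector fields on $\Omega$ with values in $\Delta_j$, and let $\mathcal D_{k+1}$ consist of all smooth vector fields. By (a), \eqref{flag} and the Leibniz rule,
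\begin{align}\label{derived}
 [\mathcal D_j,\mathcal D_j]\subset\mathcal D_{j+1},\qquad j\le k.
\end{align}

As in the classical proof of the Frobenius theorem, we attach a manifold to each point by composing flows. Let $\varphi^a$ be the flow of $Y_a$ and set
\begin{align*}
 \psi(p,u)=\varphi^r_{u_r}\circ\dots\circ\varphi^1_{u_1}(p).
\end{align*}
The order of the flows is essential below. Fix a compact neighbourhood $\mathcal K\subset\Omega$ of $\xi([0,T])$. By (b) and the inverse function theorem, for $p$ near $\mathcal K$ and $|\zeta-\pi p|$ below a fixed threshold, the equation $\zeta=\pi\psi(p,u)$ has a unique small solution $u$. It is smooth in $(p,\zeta)$ and satisfies $|u|\lesssim|\zeta-\pi p|$. Thus,
\begin{align}\label{graph}
 \Psi_p(\pi\psi(p,u))=\psi(p,u)
\end{align}
defines a smooth map $(p,\zeta)\mapsto\Psi_p(\zeta)$ with $\Psi_p(\pi p)=p$ and $\pi\Psi_p(\zeta)=\zeta$. The first lemma measures how little this manifold changes when $p$ moves along $\Delta_j$.

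\begin{lemma}\label{lem_move}
Let $1\le j\le k$ and $Z\in\mathcal D_j$. Uniformly in $p\in\mathcal K$ and $\zeta$ near $\pi p$, it holds that
\begin{align*}
 |\partial_p\Psi_p(\zeta)\,Z(p)|\lesssim|\zeta-\pi p|^{k+1-j}.
\end{align*}
\end{lemma}
\begin{proof}
We have $\partial_{u_a}\psi=\partial_p\psi\,R_a$, where $R_a(\cdot,u)=(\varphi^1_{u_1})^*\cdots(\varphi^{a-1}_{u_{a-1}})^*Y_a$ and the star denotes the pull-back. Let $R(p,u)$ be the span of $R_1(p,u),\dots,R_r(p,u)$. We claim that
\begin{align}\label{dist}
 \operatorname{dist}\big(Z(p),R(p,u)\big)\lesssim|u|^{k+1-j}\qquad\text{for }Z\in\mathcal D_j,\quad1\le j\le k+1,
\end{align}
and argue by downward induction. The case $j=k+1$ is trivial. For $j\le k$, it suffices to treat $Z=Y_a$ with $a\le n_j$. The Taylor coefficients of $R_a$ at $u=0$ are
\begin{align*}
 Z_\mu=\frac1{\mu!}\ad_{Y_1}^{\mu_1}\cdots\ad_{Y_{a-1}}^{\mu_{a-1}}Y_a,\qquad\mu\in\mathbb N_0^{a-1}.
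\end{align*}
All of $Y_1,\dots,Y_a$ lie in $\mathcal D_j$. Hence, \eqref{derived} gives $Z_\mu\in\mathcal D_{j+|\mu|}$ for $|\mu|\le k-j$. Now,
\begin{align*}
 Y_a(p)=R_a(p,u)-\sum_{1\le|\mu|\le k-j}u^\mu Z_\mu(p)+O(|u|^{k+1-j}).
\end{align*}
By the induction hypothesis, each term of the sum is within $O(|u|^{k+1-j})$ of $R(p,u)$. This proves \eqref{dist}.

Differentiating \eqref{graph} with respect to $p$ and $u_a$ yields, for $\zeta=\pi\psi(p,u)$,
\begin{align*}
 \partial_p\Psi_p(\zeta)=(I-D\Psi_p(\zeta)\pi)\,\partial_p\psi,\qquad(I-D\Psi_p(\zeta)\pi)\,\partial_{u_a}\psi=0.
\end{align*}
So the uniformly bounded linear map $\partial_p\Psi_p(\zeta)$ vanishes on $R(p,u)$, and \eqref{dist} gives the result.
\end{proof}

We can now glue the manifolds attached to the points of the trajectory.

\begin{lemma}\label{lem_glue}
There is a compactly supported $\Psi\in C^k(\R^r;\R^m)$ whose derivatives of order $0,\dots,k$ at $z(s)$ agree with those of $\Psi_{\xi(s)}$ for every $s\in[0,T]$. In particular, $\xi=\Psi(z)$.
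\end{lemma}
\begin{proof}
Let $s<t$, $\delta=t-s$ and $\rho=|z(t)-z(s)|$. By (c), we have $\delta\le\rho$. We may assume that $\rho$ is small. Below, $\varepsilon\in(0,1)$ is small and independent of $s$ and $t$. Let $\chi\colon[0,1]\to\R^m$ be the integral curve of
\begin{align*}
 Z=\sum_{b\in\mathcal B_k}\ell_b(s,t)\,U_b,\qquad\chi(0)=\xi(s).
\end{align*}
The tensor $\exp(\sum_{b\in\mathcal B_k}\ell_b(s,t)b)$ agrees with $S_{s,t}$ on words of weight at most $k$. By \eqref{size}, each of its other coefficients is $O(\delta^{k+\varepsilon})$. A Taylor expansion of $\chi$ to sufficiently high order and \eqref{taylor} therefore give
\begin{align}\label{logode}
 \chi(1)=\xi(t)+O(\delta^{k+\varepsilon}).
\end{align}
The local Lipschitz constant of $Z$ tends to zero with $\delta$, so that $\chi(\tau)-\xi(s)=\tau Z(\xi(s))+o(|Z(\xi(s))|)$. Since $Z(\xi(s))\in\Delta_k(\xi(s))$, condition (b), compactness and \eqref{logode} imply
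\begin{align*}
 |Z(\xi(s))|\lesssim|\pi Z(\xi(s))|\le\rho+O(\delta^{k+\varepsilon})+o(|Z(\xi(s))|).
\end{align*}
Consequently, $|\chi(\tau)-\xi(s)|\lesssim\rho$ for all $\tau\in[0,1]$.

Let $b\in\mathcal B_k$ and $j=\lceil\wt(b)\rceil$. Then $U_b\in\mathcal D_j$, and $|\ell_b(s,t)|\lesssim\rho^{j-1+\varepsilon}$ by \eqref{size}, because $\wt(b)>j-1$. For $|\zeta-z(t)|\le\rho$, Lemma \ref{lem_move} yields
\begin{align*}
 \Big|\frac d{d\tau}\Psi_{\chi(\tau)}(\zeta)\Big|\lesssim\sum_{j=1}^k\rho^{j-1+\varepsilon}\rho^{k+1-j}\lesssim\rho^{k+\varepsilon}.
\end{align*}
Together with \eqref{logode}, this shows $|\Psi_{\xi(t)}-\Psi_{\xi(s)}|\lesssim\rho^{k+\varepsilon}$ on the closed ball of radius $\rho$ around $z(t)$.

Let $\mathcal T_s$ be the Taylor polynomial of degree $k$ of $\Psi_{\xi(s)}$ at $z(s)$. The Taylor remainders are $O(\rho^{k+1})$ on this ball, so $|\mathcal T_t-\mathcal T_s|\lesssim\rho^{k+\varepsilon}$ there. Rescaling the ball and using the equivalence of norms on polynomials of degree at most $k$, we find
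\begin{align*}
 |\partial^\mu(\mathcal T_t-\mathcal T_s)|\lesssim\rho^{k-|\mu|+\varepsilon},\qquad|\mu|\le k,
\end{align*}
at both $z(s)$ and $z(t)$. As $z$ is injective, Theorem \ref{A_whitney} applies to the set $z([0,T])$.
\end{proof}

\begin{lemma}\label{lem_closed}
Let $k>1/H$ and set $V_i=\pi U_i\circ\Psi\in C^k_b(\R^r;\R^r)$. Then $z$ is the unique solution of
\begin{align}\label{reduced}
 dz(t)=\sum_{i=0}^dV_i(z(t))\,d\bW^i(t)
\end{align}
starting at $\pi\xi(0)$.
\end{lemma}
\begin{proof}
Fix $p=\xi(s)$ and a word $w=i_1\cdots i_l$ with $l\le k$. For small $u\in[0,\infty)^l$, let $\chi$ be the curve that starts at $p$ and follows $U_{i_1},\dots,U_{i_l}$ in turn for the times $u_1,\dots,u_l$. Let $p'$ be a point on it. All $U_i$ belong to $\mathcal D_1$. Integrating the bound of Lemma \ref{lem_move} along $\chi$ and then using Lemma \ref{lem_glue}, we obtain
\begin{align*}
 p'=\Psi_{p'}(\pi p')=\Psi_p(\pi p')+O(|u|^{k+1})=\Psi(\pi p')+o(|u|^k).
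\end{align*}
Hence, $\pi U_i(p')=V_i(\pi p')+o(|u|^k)$. By Gronwall's lemma, the endpoint of $\pi\chi$ differs by $o(|u|^k)$ from that of the curve which starts at $z(s)$ and follows $V_{i_1},\dots,V_{i_l}$ for the same times. Both endpoints are $C^k$ functions of $u$. Comparing their Taylor coefficients of $u_1\cdots u_l$ gives
\begin{align*}
 \pi\,U_w\id(\xi(s))=V_w\id(z(s)).
\end{align*}
Let $\Gamma_{s,t}$ be the flow of \eqref{reduced}. Theorem \ref{A_euler} with $L=\lfloor1/H\rfloor\le k-1$, applied to both equations, now shows $|z(t)-\Gamma_{s,t}(z(s))|\lesssim|t-s|^\theta$ for some $\theta>1$. Since the flow is uniformly Lipschitz, $s\mapsto\Gamma_{s,t}(z(s))$ is $\theta$-H\"older on $[0,t]$ and thus constant. So $z(t)=\Gamma_{0,t}(z(0))$.
\end{proof}

Conditions (a)--(c) can always be arranged by adding the truncated signature to the state.

\begin{theorem}\label{thm_upper}
Let $k\ge1$. There is a set $\mathcal W_k$ of $r_k$ words, depending only on $k$, $d$ and $H$, with the following property. For every $\bW\in\CH$ and every smooth RDE \eqref{system} of any dimension $n$, there is an exact $C^k$-reduction of order $r_k$ with state $z(t)=(S^w_{0,t})_{w\in\mathcal W_k}$. If $k>1/H$, then $z$ is the unique solution of an equation \eqref{reduced} with $C^k_b$ coefficients, which may depend on $\bW$.
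\end{theorem}
\begin{proof}
The space $\mathfrak f_k$ is graded by length. For each length, choose words of that length whose coefficients form a coordinate system on the corresponding component of $\mathfrak f_k$. Let $\mathcal W_k$ be the set of all chosen words. It has $r_k$ elements and contains every letter.

Let $\xi(t)=(S_{0,t},x(t))$, where the signature is truncated at length $L_k$. It solves the smooth RDE with $U_i(g,x)=(ge_i,F_i(x))$, and $U_b(g,x)=(gb,F_b(x))$ for $b\in\mathfrak g$. Set $\Omega=\{g^\emptyset\ne0\}$ and $\pi(g,x)=(g^w)_{w\in\mathcal W_k}$. If $0\ne b\in\mathfrak f_k$, the lowest non-zero component of $gb$ is $g^\emptyset$ times that of $b$. Hence, $\pi U_b\ne0$ everywhere on $\Omega$. This gives (a) and (b) for any basis of $\mathfrak f_k$ adapted to $\mathfrak f_1\subset\dots\subset\mathfrak f_k$. Condition (c) holds since $S^0_{0,t}=t$. We apply Lemmas \ref{lem_glue} and \ref{lem_closed} and let $\Phi$ be the $x$-component of $\Psi$.
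\end{proof}

\section{Lower bounds based on small loops of the driver}

Limits of secants detect directions that every $C^k$ manifold through a given set must contain. This idea goes back to the paratangent spaces of \cite{Gla,BMP}. The secants relevant here come from intervals on which the driver nearly closes up. Let $M_k=\#\mathcal B_k-1$ and define
\begin{align*}
 \hat\ell^{\,k}(s,t)=\Big(\frac{\ell_b(s,t)}{(t-s)^{\max\{1,\wt(b)\}}}\Big)_{b\in\mathcal B_k\setminus\{e_0\}}\in\R^{M_k}.
\end{align*}
If this vector is bounded, the increment of $W$ and all other $\ell_b(s,t)$ of weight below one are $O(t-s)$, which is much smaller than \eqref{size} predicts.

\begin{definition}
We call $\bW\in\CH$ \emph{loop-rich} if, for every $k\ge1$, there is a non-empty open set $O_k\subset\R^{M_k}$ that lies in the closure of $\{\hat\ell^{\,k}(s,t):s,t\in J,\ s<t\}$ for every interval $J\subset[0,T]$ of positive length.
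\end{definition}

\begin{lemma}\label{lem_tangent}
Let $\bW$ be loop-rich, let $\xi$ solve a smooth RDE \eqref{aux} and let $G\in C^k(\R^m)$, $k\ge1$, vanish on $\xi([0,T])$. Then $U_bG$ vanishes on $\xi([0,T])$ for every $b\in\mathfrak f_k$.
\end{lemma}
\begin{proof}
We first treat $b\in\mathcal B_k$. Let $\mathcal T_s$ be the Taylor polynomial of degree $k$ of $G$ at $\xi(s)$. Consider the polynomial
\begin{align*}
 q_s(\lambda)=\sum_{\wt(w)\le k}U_w\mathcal T_s(\xi(s))\,\Big(\exp\sum_{b\in\mathcal B_k}\lambda_bb\Big)^w
\end{align*}
in the variables $(\lambda_b)_{b\in\mathcal B_k}$. Its coefficients are continuous in $s$, and the coefficient of the monomial $\lambda_b$ is $U_b\mathcal T_s(\xi(s))=U_bG(\xi(s))$. We give $\lambda_b$ the degree $\max\{1,\wt(b)\}\le k$ and write $q_s=\sum_\omega q_s^\omega$ for the decomposition into homogeneous parts. It suffices to show that $q^\omega_s=0$ for all $s$ and all $\omega\le k$.

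Otherwise, let $\omega\le k$ be the smallest degree such that $q^\omega_{t_0}\ne0$ for some $t_0\in[0,T]$. Given $v\in O_k$, choose a sequence of pairs $s<t$ tending to $t_0$ with $\hat\ell^{\,k}(s,t)\to v$, and put $\delta=t-s$. Along this sequence, $\ell_b(s,t)=O(\delta)$ for all $b\in\mathcal B_k$. So \eqref{taylor} gives $\xi(t)-\xi(s)=O(\delta)$. Taylor's theorem for $G$, followed by \eqref{taylor} for the bounded family of polynomials $\mathcal T_s$, yields
\begin{align*}
 0=G(\xi(t))=\mathcal T_s(\xi(t))+o(\delta^k)=\sum_{\omega'\ge\omega}\delta^{\omega'}q_s^{\omega'}\big(1,\hat\ell^{\,k}(s,t)\big)+o(\delta^k),
\end{align*}
where the first variable is $\lambda_{e_0}$. Dividing by $\delta^\omega$ and passing to the limit, we get $q^\omega_{t_0}(1,v)=0$. Since $O_k$ is open and $q^\omega_{t_0}$ is homogeneous, it follows that $q^\omega_{t_0}=0$, a contradiction.

This proves the lemma for $k=1$, and we continue by induction. Let $k\ge2$ and $a,b\in\mathfrak f_{k-1}$. By the induction hypothesis, $U_bG$ vanishes on the trajectory. This function is of class $C^{k-1}$, so $U_aU_bG$ vanishes there as well. Exchanging $a$ and $b$, we see that the same holds for $U_{[a,b]}G$. By \eqref{flag}, this concludes the proof.
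\end{proof}

Below, \emph{generic} matrices are those outside a proper algebraic subset, which does not depend on $\bW$.

\begin{theorem}\label{thm_lower}
Let $\bW\in\CH$ be loop-rich and $k\ge1$.
\begin{itemize}
\item[(i)] Every exact $C^k$-reduction of \eqref{system} has order at least $\dim\{F_b(x_0):b\in\mathfrak f_k\}$.
\item[(ii)] Let $n\ge1+r_kL_k$, let $f$ be smooth and let $x_0\ne0$. For generic $(A,N_1,\dots,N_d)$, the least order of an exact $C^k$-reduction of a solution of \eqref{RR} on $[0,T]$ equals $r_k$.
\item[(iii)] Let $\Delta_j$ be associated with the equation for $\xi(t)=(t,x(t))$, where $x$ solves \eqref{system}. Suppose that $\Delta_1,\dots,\Delta_k$ have constant dimension near $\xi(0)$. Then the least dimension of a $C^k$ submanifold of $\R^{1+n}$ containing $\xi(t)$ for all small $t\geq 0$ equals $\dim\Delta_k(\xi(0))$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The pair $(x,\xi)$ from Definition \ref{def_red} solves a smooth RDE. We apply Lemma \ref{lem_tangent} to the components of $x-\Phi(\pi\xi)$ and obtain $F_b(x_0)=D\Phi(z(0))\,\pi U_b(\xi(0))$ for $b\in\mathfrak f_k$. The matrix $D\Phi(z(0))$ has rank at most $r$.

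(ii) The vectors $F_b(x_0)$ are polynomial in the matrices. By (i) and Theorem \ref{thm_upper}, it is enough to find one choice of matrices for which $b\mapsto F_b(x_0)$ is injective on $\mathfrak f_k$. Let $\mathcal P$ be the set of all prefixes of words in $\mathcal W_k$, including the empty word. Then $\#\mathcal P\le1+r_kL_k\le n$. Choose independent vectors $v_w$, $w\in\mathcal P$, with $v_\emptyset=x_0$, and put $v_w=0$ for other words. Choose $N_0=A,N_1,\dots,N_d$ with $N_iv_w=v_{wi}$ for $w\in\mathcal P$. If $f=0$, then $F_b(x_0)=\sum_{w\in\mathcal P}b^wv_w$, which is injective on $\mathfrak f_k$ by the choice of $\mathcal W_k$. For general $f$, multiply all matrices by $\lambda>0$. If $b$ is a bracket of length $l$, then $\lambda^{-l}F_b(x_0)$ converges to the preceding vector as $\lambda\to\infty$. Hence, injectivity holds for large $\lambda$.

(iii) Near $\xi(0)$, a $C^k$ submanifold is the zero set of a $C^k$ submersion. By Lemma \ref{lem_tangent} on a short interval, its tangent space contains $\Delta_k(\xi(0))$. Conversely, let $r=\dim\Delta_k(\xi(0))$. The time coordinate does not vanish on $U_0(\xi(0))$. So it can be completed to a linear map $\pi$ into $\R^r$ that is injective on $\Delta_k(\xi(0))$. Then (a)--(c) hold on a short interval. The map $\Psi$ of Lemma \ref{lem_glue} satisfies $\pi D\Psi(z(0))=I$, and therefore embeds a neighbourhood of $z(0)$.
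\end{proof}

\begin{remark}
For generic $A$, the vectors $\mathbb E x_B(t)=e^{tA}x_0$ span $\R^n$, so $P_T$ is invertible. In the situation of (ii), the state reduction of \cite{RR} thus has order $n$, while the optimal order is $r_k$. The gain is entirely due to the nonlinearity of $\Phi$. Indeed, let $f=0$ and let $\bW$ be loop-rich. Lemma \ref{lem_tangent} for linear $G$ shows that the span of the trajectory is invariant under $A$ and all $N_i$. It therefore contains $x_B(t)$ and hence $\operatorname{im}P_T$. So the subspace of \cite{RR} is optimal even among subspaces that depend on the driver.
\end{remark}

\section{Lower bounds for the quantity of interest}

One may hope to do better by reproducing only a scalar output, and by admitting every reduced equation with $C^k$ coefficients, whether or not its state comes from a smooth RDE. We show that the order remains doubly exponential. Following \cite{FS}, we call $\bW\in\CH$ \emph{truly rough} if, for some $\alpha<H$ and all $s$ in a dense subset of $[0,T]$,
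\begin{align*}
 \limsup_{t\downarrow s}\frac{|\langle v,W(t)-W(s)\rangle|}{|t-s|^{\min\{2\alpha,1\}}}=\infty\qquad\text{for all }v\in\R^d\setminus\{0\}.
\end{align*}
Fractional Brownian motion has this property almost surely in every dimension \cite[Example 1]{FS}.

\begin{theorem}\label{thm_output}
Let $d\ge2$, $k\ge10$ and $k>1/H$. For all sufficiently large $n$, generic systems \eqref{RR} with $f=0$ and scalar output have the following property. If $\bW\in\CH$ is truly rough, $z$ solves \eqref{reduced} in $\R^r$ with arbitrary $C^k$ vector fields $V_i$, and $y=h(z)$ on $[0,T]$ for some $h\in C^k(\R^r)$, then
\begin{align*}
 r\ge3\cdot2^{2^{\lfloor k/2\rfloor-5}}.
\end{align*}
\end{theorem}
\begin{proof}
Let $j=\lfloor k/2\rfloor$, $\xi=(x,z)$ and $U_i=(F_i,V_i)$. We only use brackets of $e_1$ and $e_2$, and build $\mathcal E_j$ from these letters. Give the letters depth one, and let the depth of $[a,b]$ exceed the larger of the depths of $a$ and $b$ by one. The elements of $\mathcal E_j$ have depth $j$. If $b$ has depth at most $l\le j$, then $U_b$ is of class $C^{k+1-l}\subset C^{l+1}$.

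We claim the following for $l\le j$: if $G\in C^{l+1}$ vanishes along $\xi$ and $b$ has depth at most $l$, then $U_bG$ vanishes along $\xi$. For $l=1$, this is the Doob--Meyer argument of \cite{FS}. Namely,
\begin{align*}
 0=G(\xi(t))-G(\xi(s))=\sum_{i=1}^dU_iG(\xi(s))\big(W^i(t)-W^i(s)\big)+O(|t-s|^{\min\{2\alpha,1\}})
\end{align*}
forces $U_iG(\xi(s))=0$ for a dense set of $s$, and hence for all $s$. Suppose that the claim holds for some $l\le j$. Let $G\in C^{l+2}$ vanish along $\xi$ and let $a,b$ have depth at most $l$. Then $U_bG$ is of class $C^{l+1}$ and vanishes along $\xi$, so that
\begin{align}\label{twice}
 U_aU_bG=0\qquad\text{along }\xi.
\end{align}
Exchanging $a$ and $b$ completes the induction.

We use \eqref{twice} with $l=j$ and $G=Cx-h(z)\in C^k\subset C^{j+2}$. Regarding $C$ as a linear function, we get
\begin{align*}
 (F_aF_bC)(x_0)=D(V_bh)(z(0))\,V_a(z(0)),\qquad a,b\in\mathcal E_j.
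\end{align*}
The matrix on the right has rank at most $r$. The determinant of the matrix on the left is a polynomial in $(A,N_1,\dots,N_d,C,x_0)$. By Lemma \ref{lem_growth}, it remains to show that this polynomial is not zero. Let $L$ be the common length of the elements of $\mathcal E_j$. Take the tensor algebra truncated at length $2L$ as state space, with $x_0=1$, $F_i(x)=xe_i$ and $Cx=\sum_vx^{vv}$, where $v$ runs over the words of length $L$. Then $(F_aF_bC)(x_0)=C(ab)=\sum_va^vb^v$ is the Gram matrix of $\mathcal E_j$, which is invertible. For larger $n$, we pad the matrices with zeros.
\end{proof}

By Theorem \ref{thm_upper}, the order $r_k$ is attained in this wider class as well. For these systems and drivers, the least order $r$ therefore satisfies $k/2-O(1)\le\log_2\log_2r\le k+O(1)$. We do not determine its exact value.

\section{Drivers attaining the bound}\label{sec_drivers}

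\subsection{Generic rough paths}

We need one family of model loops. The proof uses a maximal rank argument familiar from accessibility in control theory, cf.\ \cite{SJ}.

\begin{lemma}\label{lem_family}
Let $k\ge1$. There are piecewise linear paths $h_\theta\colon[0,1]\to\R^d$ starting at zero and depending affinely on $\theta\in\R^{M_k}$ with the following property. If $\Lambda(\theta)$ denotes the vector $\hat\ell^{\,k}(0,1)$ of $h_\theta$, then $D\Lambda(0)$ is invertible, and $\Lambda_b(0)=0$ whenever $\wt(b)<1$.
\end{lemma}
\begin{proof}
We compute modulo words of weight larger than $k$ and set $\mathfrak n=\spn(\mathcal B_k\setminus\{e_0\})$. Let $h$ be piecewise linear on $[0,\tau]$ and let $S$ be the signature of $(u,h(u))$. The derivative of $S_{0,\tau}$ in a piecewise linear direction $g$ is
\begin{align*}
 \Big(\sum_{i=1}^d\int_0^\tau S_{0,u}e_iS_{0,u}^{-1}\,\dot g^i(u)\,du\Big)S_{0,\tau}.
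\end{align*}
As $g$ varies, the first factor runs through $R(h):=\spn\{S_{0,u}e_iS_{0,u}^{-1}:u\le\tau,\ i\ge1\}\subset\mathfrak n$.

Choose $\tau$ and $h$ such that $\dim R(h)$ is maximal. Prolonging $h$ does not change $R(h)$. Hence, for $v_1,\dots,v_l\in e_0+\spn\{e_1,\dots,e_d\}$, $u_1,\dots,u_l\ge0$ and $i\ge1$,
\begin{align*}
 e^{u_1\ad v_1}\cdots e^{u_l\ad v_l}e_i\in S_{0,\tau}^{-1}R(h)S_{0,\tau}.
\end{align*}
Differentiating at $u=0$, we see that the right-hand side contains all $[v_1,[\dots,[v_l,e_i]]]$. These span $\mathfrak n$, so $R(h)=\mathfrak n$.

Now append the time reversal of $h$. This makes all iterated integrals without the letter $0$ vanish, and hence all $\ell_b$ with $\wt(b)<1$. Then rescale time to $[0,1]$, which only multiplies $e_0$ by a constant. Both steps preserve $R(h)=\mathfrak n$. Finally, choose $M_k$ directions $g_a$ with independent derivatives and set $h_\theta=h+\sum_a\theta_ag_a$.
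\end{proof}

Choose a closed ball $\Theta\subset\R^{M_k}$ and $\eta>0$ such that $\Lambda$ has a continuous right inverse $\Lambda^{-1}$ with values in $\Theta$ on the closed ball of radius $2\eta$ around $\Lambda(0)$. From now on, $O_k$ is the open ball of radius $\eta$ around $\Lambda(0)$. Then
\begin{align}\label{onto}
 O_k\subset\tilde\Lambda(\Theta)\qquad\text{for every continuous }\tilde\Lambda\text{ with }\sup_\Theta|\tilde\Lambda-\Lambda|\le\eta.
\end{align}
Indeed, for $v\in O_k$, Brouwer's theorem gives a fixed point of $v'\mapsto v+v'-\tilde\Lambda(\Lambda^{-1}v')$ in the larger ball.

For $\delta\in(0,1]$, let $D_\delta$ multiply the coordinate with index $b$ by $\delta^{(1-\wt(b))_+}$. This map fixes $\Lambda(0)$ and does not increase distances, so $D_\delta O_k\subset O_k$. For the rescaled driver $X(u)=\delta^{-H}(W(c+\delta u)-W(c))$, we have $\ell_b(X;s,t)=\delta^{-\wt(b)}\ell_b(W;c+\delta s,c+\delta t)$, and thus
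\begin{align}\label{scaling}
 \hat\ell^{\,k}(X;s,t)=D_\delta\,\hat\ell^{\,k}(W;c+\delta s,c+\delta t).
\end{align}
For an interval $J\subset[0,T]$ and an open ball $O\subset O_k$, let $\mathcal G(k,J,O)$ be the set of all $\bW\in\CH$ with $\hat\ell^{\,k}(s,t)\in O$ for some $s<t$ in $J$. A path is loop-rich if it lies in the countably many of these sets that have rational data.

\begin{theorem}\label{thm_baire}
For every $d\ge1$ and $H\in(0,1)$, the loop-rich paths contain a dense $G_\delta$ subset of $\CH$.
\end{theorem}
\begin{proof}
The set $\mathcal G(k,J,O)$ is open by the continuity of the signature. By Baire's theorem, it suffices to approximate each Lipschitz path $W$ by its elements. Fix $v\in O$ and $[c,c+\delta]\subset J$, and choose $\theta\in\Theta$ with $\Lambda(\theta)=D_\delta v$. Let $W^\delta$ have the derivative $\delta^{H-1}\dot h_\theta((\cdot-c)/\delta)$ on $[c,c+\delta]$ and the derivative $\dot W$ elsewhere. By \eqref{scaling}, its lift lies in $\mathcal G(k,J,O)$. On any interval of duration $\lambda$, both paths have length $O(\lambda^H)$, and their difference has length $O(\min\{\delta,\lambda\}^H)=O(\delta^{H-\alpha}\lambda^\alpha)$. By the multilinearity of iterated integrals, $\varrho_\alpha(\bW^\delta,\bW)\lesssim\delta^{H-\alpha}\to0$ for every $\alpha<H$.
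\end{proof}

\subsection{Fractional Brownian motion}

Let $\bW$ now be the canonical lift of a $d$-dimensional fractional Brownian motion on $\R$ with independent components and Hurst index $H\in(1/4,1)$. We set $\kappa_0=\sum_{b\in\mathcal B}(1-\wt(b))_+$ and
\begin{align*}
 \kappa&=\kappa_0-(1-H)\min\{d,2/H\}\\
 &=(1-H)\Big(d-\frac2H\Big)_++\binom d2(1-2H)_++\frac{d^3-d}3(1-3H)_+ .
\end{align*}
Fix $k$ and an open ball $O\subset O_k$. Let $E_\delta$ be the open set of geometric $\alpha$-H\"older rough paths on $[-1,2]$ for which $\hat\ell^{\,k}(s,t)\in D_\delta O$ for some $s\in[-1,0]$ and $t\in[1,2]$. We first estimate the probability of one such loop.

\begin{lemma}\label{lem_one}
For every $\kappa'>\kappa$, we have $\mathbb P(\bW\in E_\delta)\ge\delta^{\kappa'}$ for all small $\delta$.
\end{lemma}
\begin{proof}
Extend $h_\theta$ to $[-1,2]$ by constants. Let $\bW\oplus h_\theta$ be the translated rough path and let $\Lambda^{s,t}(\theta)$ be its vector $\hat\ell^{\,k}(s,t)$. By continuity, there is a $\sigma\in(0,1)$ such that $\sup_\Theta|\Lambda^{s,t}-\Lambda|\le\eta$ whenever
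\begin{align*}
 \varrho_\alpha(\bW,\mathbf0)\le\sigma\quad\text{and}\quad(s,t)\in I_\sigma:=[-\sigma,0]\times[1,1+\sigma].
\end{align*}
Here $\mathbf0$ is the lift of the zero path. The event $\mathcal A=\{\varrho_\alpha(\bW,\mathbf0)\le\sigma\}$ has positive probability by Theorem \ref{A_fbm}(i).

On $\mathcal A$, the maps $\Lambda^{s,t}$, $(s,t)\in I_\sigma$, are polynomials in $\theta$ of degree at most $k/H$ and are uniformly bounded on $\Theta$. So they have a common deterministic Lipschitz constant. By \eqref{onto}, $\Lambda^{s,t}$ maps the set $\Theta^{s,t}=\{\theta\in\Theta:\Lambda^{s,t}(\theta)\in D_\delta O\}$ onto $D_\delta O$. Hence,
\begin{align}\label{volume}
 \operatorname{Leb}(\Theta^{s,t})\gtrsim\operatorname{Leb}(D_\delta O)\gtrsim\delta^{\kappa_0}.
\end{align}
The coordinates $e_1,\dots,e_d$ show that $|W(t)-W(s)+h_\theta(1)|\le c_0\delta^{1-H}$ for $\theta\in\Theta^{s,t}$, with a constant $c_0$. Thus, two pairs whose increments are more than $2c_0\delta^{1-H}$ apart give disjoint sets $\Theta^{s,t}$.

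We count such pairs. By Theorem \ref{A_fbm}(iii), we can take $\sigma$ so small that increments in $[-\sigma,0]$ and in $[1,1+\sigma]$ have correlation at most $1/2$ in absolute value. Put $X(s,t)=W(t)-W(s)$. On $I_\sigma$, the components of $X(s,t)-X(s',t')$ are then independent with variance at least $\frac12(|s-s'|^{2H}+|t-t'|^{2H})$. For $0<\gamma<\min\{d,2/H\}$, it follows that
\begin{align*}
 \mathbb E\int_{I_\sigma}\int_{I_\sigma}|X(p)-X(p')|^{-\gamma}\,dp\,dp'\lesssim\int_{I_\sigma}\int_{I_\sigma}|p-p'|^{-H\gamma}\,dp\,dp'<\infty.
\end{align*}
By the energy criterion, $X(I_\sigma)$ almost surely has Hausdorff dimension, and hence lower box dimension, at least $\min\{d,2/H\}$. For each such $\gamma$ and all $\delta$ below a random threshold, it therefore contains at least $\delta^{-(1-H)\gamma}$ points that are pairwise more than $2c_0\delta^{1-H}$ apart. With \eqref{volume} and Fubini's theorem, we conclude that
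\begin{align*}
 \int_\Theta\mathbb P(\bW\oplus h_\theta\in E_\delta)\,d\theta\gtrsim\delta^{\kappa_0-(1-H)\gamma}
\end{align*}
for small $\delta$. The Cameron--Martin norms of $h_\theta$ are bounded on $\Theta$. By Theorem \ref{A_fbm}(ii), the Cameron--Martin formula and H\"older's inequality, the integrand is at most $c_q\mathbb P(\bW\in E_\delta)^{1/q}$ for every $q>1$. It remains to take $q$ close to $1$ and $\gamma$ close to $\min\{d,2/H\}$.
\end{proof}

An interval offers almost $1/\delta$ nearly independent chances to form such a loop.

\begin{theorem}\label{thm_fbm}
Let $H\in(1/4,1)$ and $\kappa<1$. Then fractional Brownian motion is almost surely loop-rich, so that Theorem \ref{thm_lower} applies for all $k$ and all systems outside one null set. The condition $\kappa<1$ holds if $d\le2$, if $d=3$ and $H>1/3$, and if $H=1/2$ and $d\le5$.
\end{theorem}
\begin{proof}
It suffices to show that each $\mathcal G(k,J,O)$ has probability one. Fix $\kappa<\kappa'<\lambda<1$. For small $\delta$, choose $M\gtrsim\delta^{-\lambda}$ points $c_i$ at mutual distance at least $\delta^\lambda$ with $[c_i-\delta,c_i+2\delta]\subset J$. Let $\mathcal A_i$ be the event that the lift of $u\mapsto\delta^{-H}(W(c_i+\delta u)-W(c_i))$ lies in $E_\delta$. By \eqref{scaling}, each $\mathcal A_i$ implies $\bW\in\mathcal G(k,J,O)$.

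By self-similarity, stationarity of the increments and Lemma \ref{lem_one}, these events have a common probability $p\ge\delta^{\kappa'}$. In particular, $Mp\to\infty$. The event $\mathcal A_i$ depends only on the increments in $[c_i-\delta,c_i+2\delta]$. Theorems \ref{A_fbm}(iii) and \ref{A_nelson} give, for $i\ne j$,
\begin{align*}
 \mathbb P(\mathcal A_i\cap\mathcal A_j)\le p^{2/(1+\nu)}\le p^{2-2\nu},\qquad\nu\lesssim\delta^{(1-\lambda)(2-2H)}.
\end{align*}
Since $p\ge\delta$, we have $p^{-2\nu}\to1$. The second moment inequality now yields
\begin{align*}
 \mathbb P\Big(\bigcup_i\mathcal A_i\Big)\ge\frac{(Mp)^2}{Mp+M^2p^{2-2\nu}}\longrightarrow1\qquad\text{as }\delta\to0.
\end{align*}
The listed cases follow from the formula for $\kappa$.
\end{proof}

\begin{remark}
Some restriction on $d$ is necessary. Let $W$ be a Brownian motion with $d\ge7$. A grid of mesh $\delta^2$ contains $O(\delta^{-3})$ pairs at distance comparable to $\delta$. For each pair, the increment is $O(\delta^{0.95})$ with probability $O(\delta^{0.45d})=O(\delta^{3.15})$. The Borel--Cantelli lemma along dyadic $\delta$, H\"older continuity and the absence of double points give $|t-s|^{0.95}\lesssim|W(t)-W(s)|$ on $[0,T]$ almost surely. Therefore,
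\begin{align*}
 x(t)-x(s)-\sum_{i=1}^dF_i(x(s))\big(W^i(t)-W^i(s)\big)=O(|t-s|^{0.99})=o(|W(t)-W(s)|).
\end{align*}
By Theorem \ref{A_whitney}, $x$ is a $C^1$ function of $W$, which is a reduction of order $d<r_1$. We do not determine the optimal orders when $\kappa\ge1$, but Theorems \ref{thm_upper} and \ref{thm_output} still apply.
\end{remark}

We conclude with the parameters $d=2$ and $H=0.4$ of \cite{RR}. The brackets without the letter $e_0$ of lengths $1,\dots,7$ span spaces of dimensions $2,1,2,3,6,9,18$. Those with one $e_0$ and $j$ other letters span a space of dimension $2^j$. With two letters $e_0$ and one or two others, the dimensions are $2$ and $5$. Hence, $r_1=4$, $r_2=14+7=21$ and $r_3\ge41+63+7=111$. Along almost every such driver, the solution of any smooth RDE is thus a $C^1$ function of $t$, $W^1$, $W^2$ and $\int W^1dW^2$. The closed reduced equation of Theorem \ref{thm_upper} needs $k\ge3$, and at this smoothness a generic large system already requires at least $111$ variables.

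\appendix
\section{Results used from the literature}

\begin{theorem}[{\cite[Chapter 10]{FV}}]\label{A_euler}
Let $\bW$ be a geometric $\alpha$-H\"older rough path, $L\ge\lfloor1/\alpha\rfloor$ and $U_i\in C^{L+1}_b$. Then \eqref{aux} has a unique solution flow, which is uniformly Lipschitz in the initial state, and
\begin{align*}
 \xi(t)=\sum_{w\text{ of length}\le L}U_w\id(\xi(s))\,S^w_{s,t}+O(|t-s|^{(L+1)\alpha}).
\end{align*}
\end{theorem}

\begin{theorem}[\cite{Whi}]\label{A_whitney}
Let $E\subset\R^r$ be compact and let $\mathcal T_a$, $a\in E$, be polynomials of degree at most $k$. Suppose that $\partial^\mu(\mathcal T_a-\mathcal T_{a'})(a)=o(|a-a'|^{k-|\mu|})$ for all $|\mu|\le k$, uniformly as $|a-a'|\to0$ in $E$. Then there is a compactly supported $C^k$ function on $\R^r$ with Taylor polynomial $\mathcal T_a$ at every $a\in E$.
\end{theorem}

\begin{theorem}\label{A_fbm}
Let $\bW$ be the canonical lift of a fractional Brownian motion with $H\in(1/4,1)$. On compact intervals, it is almost surely a geometric $\alpha$-H\"older rough path for every $\alpha<H$, and the following holds.
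\begin{itemize}
\item[(i)] The lift of the zero path belongs to the support of its law with respect to $\varrho_\alpha$.
\item[(ii)] Every piecewise linear path $h$ with $h(0)=0$ belongs to the Cameron--Martin space, and the lift of $W+h$ equals $\bW\oplus h$ almost surely.
\item[(iii)] The maximal correlation between the Gaussian spaces spanned by the increments in $[0,1]$ and in $[R,R+1]$ is $O(R^{2H-2})$ as $R\to\infty$.
\end{itemize}
\end{theorem}

For (i) and the translation property, see \cite[Chapter 15]{FV}. A compactly supported piecewise linear extension of $h$ has Fourier transform $O(|\omega|^{-2})$, so that its Cameron--Martin energy $\int|\omega|^{2H+1}|\hat h(\omega)|^2d\omega$ is finite. Part (iii) is \cite[Theorem 4]{NS}, applied to each component. Finally, we use the two-function form of Nelson's hypercontractivity theorem.

\begin{theorem}[{\cite[Chapter 5]{Jan}}]\label{A_nelson}
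Let two closed subspaces of a Gaussian Hilbert space have maximal correlation at most $\nu\le1$. If the events $\mathcal A$ and $\mathcal A'$ are measurable with respect to the first and the second subspace, then $\mathbb P(\mathcal A\cap\mathcal A')\le(\mathbb P(\mathcal A)\mathbb P(\mathcal A'))^{1/(1+\nu)}$.
\end{theorem}

\end{document}
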